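\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\co}{\operatorname{co}}
\newcommand{\cco}{\overline{\operatorname{co}}\,}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}

\title{Bayesian abstract fuzzy economies with nonconvex sets of optimal actions: a sharp equilibrium existence theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a Bayesian fuzzy equilibrium exists in abstract economies with a measure space of agents, private information, and non-ordered, possibly discontinuous preferences that depend on the agent's own action and on the whole strategy profile. The sets of optimal actions need not be convex: it is enough that their connected components are. Neither finite-dimensional aggregation nor richness of the measure spaces is assumed. The condition is exact: for every nonconvex continuum $C\subset\R^d$ there is a continuous economy without equilibrium in which every set of optimal actions is a point or $C$. In particular, the Shafer--Sonnenschein theorem extends to a measure space of agents with actions in $\R^d$ if and only if $d=1$. Random quasi-variational inequalities and random fixed points are treated as applications.
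\end{abstract}

\noindent\textit{Keywords:} Bayesian abstract fuzzy economy, non-ordered preferences, private information, topological degree, random quasi-variational inequality, random fixed point.

\noindent AMS Subject Classification: 91B50, 91A07, 47H10, 47H11, 58E35.

\section{INTRODUCTION}

Fuzzy games \cite{KL} describe constraints and preferences by means of Zadeh's fuzzy sets \cite{Z}. They extend the abstract economies of Shafer and Sonnenschein \cite{SS}, where preferences need be neither complete nor transitive. Versions with a measure space of agents were studied in \cite{KPY}, and with private information in \cite{BaY,Y}. Patriche \cite{P} combined these features and gave an equilibrium theorem for constraints and preferences whose cuts are convex valued and upper semicontinuous in the strategy profile.

In \cite{P} preferences depend on the profile only. Balder \cite{B00} showed that, with atomless agents, the usual hypotheses on such preferences force them to be trivial, and Remark \ref{rem:P} shows that the same happens in \cite{P}. The agent's own action must therefore enter as a separate argument, as in Martins-da-Rocha and Topuzu \cite{MT}. But then convex non-ordered preferences no longer have convex sets of optimal actions.

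Apart from results based on order or strong compactness (see \cite{MeT} and its references), the existence theorems known to us work in one of two ways. Either the individual reply correspondences are convex valued, or they are convexified by aggregation, because agents interact through finitely many integrals or because the space of agents is rich. See \cite{B02,MT,Y}, and, for discontinuous payoffs or preferences, Carmona and Podczeck \cite{CP} and Bhowmik and Yannelis \cite{BY24,BY25}. For exchange economies with nonconvex preferences, He, Sun, Wu and Yannelis \cite{HSWY} have recently identified the exact richness condition.

We prove existence when neither way is available. Theorem \ref{main} requires only that \emph{each connected component} of the reply sets be convex. It allows arbitrary complete finite measure spaces and dependence on the whole profile. Preferences may be discontinuous in the sense of He and Yannelis \cite{HY}, and, in contrast with the selection theorem of \cite{BY25}, the local inclusions need not be measurable in the agent. The theorem contains the main theorem of \cite{P}, once a measurability condition without which the latter fails is made explicit. Theorem \ref{sharp} shows that no nonconvex continuum in $\R^d$ can be admitted as a component. Our results do not contain the aggregation theorems, which treat nonconvex preferences under hypotheses that we do not make.

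The proof builds on two known ideas. The first is that sets of fixed points with nonzero index persist under perturbation \cite{ON}. Bielawski and G\'orniewicz \cite{BG} used it to solve implicit differential equations when the fixed point sets are zero-dimensional, in which case they admit a lower semicontinuous multivalued selection. The second is the continuous patching of measurable functions on an atomless space \cite{AC,F,BC}. Our reply sets need not have a lower semicontinuous selection. We therefore patch connected open sets of nonzero degree instead of points, and obtain approximate equilibria whose oscillations are confined to a single component.

Section 2 fixes the notation. Section 3 contains the model, the existence theorem and its sharpness. Section 4 gives applications to random quasi-variational inequalities and random fixed points. The classical results that we use are stated in the Appendix.

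\section{NOTATION AND DEFINITIONS}

We write $\co$ and $\cco$ for the convex and the closed convex hull, $2^Z$ for the family of all subsets of $Z$, and $\beta(Z)$ for the Borel $\sigma$-algebra. A \emph{continuum} is a nonempty compact connected set. A \emph{Kakutani map} is an upper semicontinuous correspondence with nonempty compact convex values. The family of fuzzy sets $B:Y\to[0,1]$ is $\mathfrak F(Y)$, and $(B)_\alpha=\{y:B(y)\ge\alpha\}$ is the $\alpha$-cut of $B$.

Let $Y$ be a separable Banach space. \emph{Weakly compact sets always carry the weak topology.} Choose functionals $e_1,e_2,\dots$ of norm at most one that separate the points of $Y$. Through $y\mapsto(2^{-k}e_k(y))_k$ we regard $Y$ as a linear subspace of $H=\ell_2$. The norm of $H$ satisfies $|y|\le\|y\|$ and induces the weak topology on each weakly compact subset of $Y$. Except in Section 3.3, balls and distances refer to $H$. A ball is \emph{rational} if its radius is rational and its centre belongs to a fixed countable dense subset of $H$.

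Let $(T,\tau,\nu)$ and $(\Omega,\mathcal F,\mu)$ be complete finite measure spaces of agents and of states. The private information of agent $t$ is a $\sigma$-algebra $\mathcal F_t\subset\mathcal F$ containing the $\mu$-null sets. Put $S=T\times\Omega$, let $m$ be the completion of $\nu\otimes\mu$, and set
\[
\Sigma=\{E\subset S:\ E\text{ is $m$-measurable and }E_t\in\mathcal F_t\text{ for $\nu$-a.e. }t\}.
\]
By Fubini's theorem, $(S,\Sigma,m)$ is complete. An $m$-measurable function $x:S\to Y$ is $\Sigma$-measurable exactly when $x(t,\cdot)$ is $\mathcal F_t$-measurable for almost every $t$. We split $(S,\Sigma,m)$ into its atomless part $S_0$ and at most countably many atoms $S_1,S_2,\dots$; either part may be absent. Measurability on $S$ refers to $\Sigma$. A \emph{measurable graph} is one that belongs to the product of $\Sigma$ with the Borel $\sigma$-algebras of the other factors.

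\begin{lemma}\label{meas}
(a) The $s$-sections of a measurable graph coincide for almost all $s$ in any given atom.

(b) Let $Z$ be Polish and let $\Gamma:S\to2^Z$ have closed values. If the graph of $\Gamma$ is in $\tau\otimes\mathcal F\otimes\beta(Z)$ and that of each $\Gamma(t,\cdot)$ is in $\mathcal F_t\otimes\beta(Z)$, then $\Gamma$ has a measurable graph.
\end{lemma}

\begin{proof}
(a) The sets with this property form a $\sigma$-algebra that contains the measurable rectangles.

(b) For open $V$, the projection theorem shows that $\{s:\Gamma(s)\cap V\ne\emptyset\}$ is $m$-measurable and has its $t$-sections in $\mathcal F_t$. So it is in $\Sigma$, and Theorem \ref{A-meas}(c) applies.
\end{proof}

A map $R$ from a topological space into $\Sigma$ is \emph{upper semicontinuous in measure} if $m(R(x')\setminus R(x))\to0$ as $x'\to x$. The next lemma is a simple form of the device used in \cite{F,BC}.

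\begin{lemma}\label{split}
Let $R_1,\dots,R_q$ be upper semicontinuous in measure on compact spaces $Z_1,\dots,Z_q$, with $R_i(x)\subset S_0$ and $m(R_i(x))\le\varepsilon_i$. For every $\delta>0$ there is a measurable $\theta:S_0\to[0,1)$ such that, for all intervals $I\subset[0,1)$, all $i$ and all $x\in Z_i$,
\[
m(\theta^{-1}I)=|I|\,m(S_0),\qquad m(R_i(x)\cap\theta^{-1}I)\le\varepsilon_i|I|+\delta .
\]
\end{lemma}

\begin{proof}
By compactness there are finite sets $Z_i'\subset Z_i$ such that each $x\in Z_i$ satisfies $m(R_i(x)\setminus R_i(x'))<\delta$ for some $x'\in Z_i'$. The sets $R_i(x')$, with $i\le q$ and $x'\in Z_i'$, generate a finite partition of $S_0$. As $S_0$ is atomless, we can choose $\theta$ uniformly distributed on each nonnull cell. Then $m(R_i(x')\cap\theta^{-1}I)=|I|\,m(R_i(x'))$, and both assertions follow.
\end{proof}

\section{FUZZY EQUILIBRIUM EXISTENCE FOR BAYESIAN ABSTRACT FUZZY ECONOMIES}

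\subsection{THE MODEL}

\begin{definition}
A \emph{Bayesian abstract fuzzy economy} $G$ consists of the information $(\mathcal F_t)_{t\in T}$ and the following data.

1) A fuzzy action mapping $\widetilde X:S\to\mathfrak F(Y)$ and a level $\zeta\in(0,1]$. We put $X(s)=(\widetilde X(s))_\zeta$. The set of \emph{strategy profiles} is
\[
K=\{x\in L_1(S,\Sigma,m;Y):x(s)\in X(s)\text{ a.e.}\}.
\]

2) Fuzzy constraint and preference mappings $\widetilde A,\widetilde P:S\times Y\times K\to\mathfrak F(Y)$ and level functions $a,p:K\to(0,1]$. Their cuts
\[
A(s,y,x)=(\widetilde A(s,y,x))_{a(x)},\qquad P(s,y,x)=(\widetilde P(s,y,x))_{p(x)}
\]
are subsets of $X(s)$, and are empty for $y\notin X(s)$.
\end{definition}

Thus $K$ is the set $S_X^1$ of \cite{P}. For $s=(t,\omega)$, the set $P(s,y,x)$ consists of the actions that agent $t$ prefers to $y$ in state $\omega$ when the profile is $x$. The model of \cite{P} is the case in which $A$ and $P$ do not vary with $y\in X(s)$. The set of \emph{optimal actions} is
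\[
M(s,x)=\{y\in X(s):\ y\in A(s,y,x),\ A(s,y,x)\cap P(s,y,x)=\emptyset\}.
\]

\begin{definition}
A \emph{Bayesian fuzzy equilibrium} is a profile $x^*\in K$ such that $x^*(s)\in M(s,x^*)$ for $m$-almost every $s$. The inclusion then holds, for $\nu$-almost every agent, in $\mu$-almost every state.
\end{definition}

To allow discontinuities we adapt the continuous inclusion property of \cite{HY}, which descends from Reny's notion of security \cite{R}. Put
\[
D(s,y,x)=\begin{cases}\co A(s,y,x)&\text{if }y\notin A(s,y,x),\\ \co\bigl(A(s,y,x)\cap P(s,y,x)\bigr)&\text{if }y\in A(s,y,x).\end{cases}
\]

\begin{definition}
We say that $s$ has a \emph{secure deviation} at $(y,x)\in X(s)\times K$ if there are an open neighbourhood $O$ of $(y,x)$ in $X(s)\times K$ and a Kakutani map $F:O\to2^{X(s)}$ such that
\[
F(y',x')\subset D(s,y',x')\quad\text{and}\quad y'\notin D(s,y',x')\qquad\text{for all }(y',x')\in O.
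\]
The \emph{reply set} $N(s,x)$ consists of the $y\in X(s)$ such that $s$ has no secure deviation at $(y,x)$.
\end{definition}

By definition, $N(s,\cdot)$ has a closed graph and $M\subset N$. Under the usual continuity hypotheses $N=M$ (Corollaries \ref{cor:disc} and \ref{cor:SS}).

\subsection{EXISTENCE OF THE BAYESIAN FUZZY EQUILIBRIUM}

\begin{theorem}\label{main}
If $G$ satisfies A.1)--A.4) below, it has a Bayesian fuzzy equilibrium.

Under A.1) and A.2) alone, there is $x^*\in K$ such that $x^*(s)\in N(s,x^*)$ for a.e. $s\notin S_0$ and, for a.e. $s\in S_0$, the point $x^*(s)$ lies in the closed convex hull of a single connected component of $N(s,x^*)$.
\end{theorem}

{\itshape
A.1) $X$ has nonempty convex weakly compact values, $K\ne\emptyset$, and there is an integrable $b$ with $\sup_{y\in X(s)}\|y\|\le b(s)$ a.e.

A.2) (a) For each $x\in K$, $N(\cdot,x)$ has a measurable graph.

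\hphantom{A.2)} (b) On each atom, the correspondence $N(s,\cdot)$ is the same for almost all $s$.

A.3) If $x\in K$ is not an equilibrium, then the set of those $s$ that have a secure deviation at $(x(s),x)$ is not null.

A.4) For each $x\in K$ and a.e. $s\in S_0$, every connected component of $N(s,x)$ is convex.
}\medskip

By Lemma \ref{meas}(a), A.2) holds if $N$ has a measurable graph. A.3) holds if $N=M$. A.4) holds if each $N(s,x)$ is convex, or totally disconnected, or a finite disjoint union of compact convex sets, or contained in a line. The case that occurs may vary with $(s,x)$.

\begin{proof}
The second assertion implies the first: components are closed, so A.4) gives $x^*(s)\in N(s,x^*)$ a.e., and then $x^*$ is an equilibrium by A.3). We prove the second assertion.

The set $K$ is closed and convex. Any sequence $(x_k)$ in $K$ consists of selections of the measurable correspondence $s\mapsto\cco\{x_k(s):k\ge1\}\subset X(s)$. Hence $K$ is weakly compact, by Theorem \ref{A-weak}.

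Let $\mathcal U$ be the countable family of nonempty connected sets that are finite unions of rational open balls of $H$. Say that $V\in\mathcal U$ is \emph{$n$-close} to a set $B$ if $V\cap B\ne\emptyset$ and $\dist(h,B)\le1/n$ for all $h\in V$.

\medskip\noindent\emph{Step 1. Essential sets.}
Fix $s$, and let $W\subset X(s)\times K$ be the open set of points where $s$ has a secure deviation. Let $L\subset K$ be nonempty, closed, convex and norm separable; it is then compact and metrizable. A \emph{reply map on $L$} is a Kakutani map $F:X(s)\times L\to2^{X(s)}$ with $F\subset D(s,\cdot,\cdot)$ on $W$ and $F=X(s)$ off $W$.

Reply maps exist. Cover the metrizable space $W\cap(X(s)\times L)$ by the domains of secure deviations $F_\alpha$. Take a locally finite partition of unity $(\lambda_\alpha)$ with supports in these domains, and put $F=\sum\lambda_\alpha F_\alpha$ there. This is a Kakutani map with values in the convex sets $D(s,y,x)$. Its extension by $X(s)$ is upper semicontinuous because $W$ is open. Since $y\notin D(s,y,x)$ on $W$, every reply map satisfies
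\begin{equation}\label{fix}
y\in F(y,x)\iff y\in N(s,x).
\end{equation}

Let $r:H\to X(s)$ be the nearest point projection. The fixed point set of $h\mapsto F(r(h),x)$ is $N(s,x)$. Call a bounded open set $U\subset H$ \emph{essential at $(s,x)$} if
\[
\partial U\cap N(s,x)=\emptyset\quad\text{and}\quad\deg\bigl(\mathrm{Id}-F(r(\cdot),x),U\bigr)\ne0
\]
(see Theorem \ref{A-deg}). This does not depend on $L\ni x$ or on $F$. Indeed, convex combinations of two reply maps on $\{x\}$ are reply maps, so homotopy invariance applies. We need three properties.

\smallskip
(I1) \emph{Every open ball containing $X(s)$ is essential at $(s,x)$. In particular, $N(s,x)\ne\emptyset$.}

To see this, deform $F$ linearly to a constant in $X(s)$.

\smallskip
(I2) \emph{If $U$ is essential at $(s,x)$ and $n\ge1$, then some $V\in\mathcal U$ with $V\subset U$ is essential at $(s,x)$ and $n$-close to $N(s,x)$.}

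Cover the compact set $N(s,x)\cap U=N(s,x)\cap\overline U$ by finitely many rational open balls that meet it, lie in $U$, and have radius below $1/(2n)$. The components of their union belong to $\mathcal U$ and are $n$-close to $N(s,x)$, and their boundaries miss $N(s,x)$. By additivity, one of them has nonzero degree.

\smallskip
(I3) \emph{If $U$ is essential at $(s,x)$ and $x_k\to x$ in $K$, then $U$ is essential at $(s,x_k)$ for all large $k$.}

Take a reply map $F$ on $L=\cco\{x,x_1,x_2,\dots\}$. Since $N(s,\cdot)$ has a compact graph, $N(s,x')\cap\partial U=\emptyset$ for all $x'$ in a convex neighbourhood of $x$. For $x_k$ in that neighbourhood, use the homotopy $F(r(\cdot),(1-\lambda)x+\lambda x_k)$.

\medskip\noindent\emph{Step 2. Measurable envelopes.}
For $U\in\mathcal U$, the set $E^0(x,U)$ of those $s\in S_0$ for which $U$ is essential at $(s,x)$ need not be measurable. Let $E(x,U)\subset S_0$ be a measurable envelope of it. This is a set in $\Sigma$ that contains $E^0(x,U)$ and is contained, up to a null set, in every other such set. We claim that
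\begin{equation}\label{lsc}
m\bigl(E(x,U)\setminus E(x',U)\bigr)\to0\qquad\text{as }x'\to x.
\end{equation}
By Theorem \ref{A-weak}(b), it suffices to consider sequences $x_k\to x$. By (I3), the measurable set $\liminf_kE(x_k,U)$ contains $E^0(x,U)$. So it contains almost all of $E(x,U)$, which gives \eqref{lsc}.

Put
\[
E_n(x,V)=\{s\in E(x,V):V\text{ is $n$-close to }N(s,x)\}.
\]
This set is in $\Sigma$ by A.2)(a) and the projection theorem, since the distance condition need only be tested on a countable dense subset of $V$. By (I1), (I2) and the definition of an envelope,
\begin{equation}\label{refine}
S_0=\bigcup_{V\in\mathcal U}E_n(x,V),\qquad
E(x,U)\subset\bigcup_{V\in\mathcal U,\ V\subset U}E_n(x,V)\ \text{ up to a null set}.
\end{equation}
For a measurable $v:S_0\to\mathcal U$, let
\[
R(x,v)=\{s\in S_0:s\notin E(x,v(s))\}.
\]
Applying \eqref{lsc} on each of the countably many disjoint sets $\{v=U\}$, we see that $R(\cdot,v)$ is upper semicontinuous in measure.

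\medskip\noindent\emph{Step 3. Nested continuous choices.}
For each atom $S_j$, choose $s_j\in S_j$ with $N(s,\cdot)=N(s_j,\cdot)$ for a.e. $s\in S_j$. Put $\pi_0=0$. For $n\ge1$ we construct a finite set $Q_n\subset K$, a profile $x_n\in K$, a weakly continuous seminorm $\pi_n$ on $L_1$ with $\pi_{n-1}\le\pi_n\le\|\cdot\|_1$, and measurable functions
\[
u_n(x):S_0\to\mathcal U,\qquad g_n(x):S_0\to Y\qquad(x\in K),
\]
such that the following hold for every $x\in K$.

\begin{itemize}
\item[(a)] $m\{u_n(x')\ne u_n(x)\}\to0$ and $\|g_n(x')-g_n(x)\|_1\to0$ as $x'\to x$.
\item[(b)] $m(R(x,u_n(x)))<2^{-n}$.
\item[(c)] If $n\ge2$, then $m\{s:u_n(x)(s)\not\subset u_{n-1}(x)(s)\}<2^{2-n}$.
\item[(d)] For a.e. $s\in S_0$ there is $c\in Q_n$ such that $\pi_{n-1}(x-c)<1/n$, the set $u_n(x)(s)$ is $n$-close to $N(s,c)$, and $g_n(x)(s)\in u_n(x)(s)\cap N(s,c)$.
\item[(e)] $x_n=g_n(x_n)$ a.e. on $S_0$, and the value of $x_n$ on each atom $S_j$ lies in $N(s_j,x_n)$.
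\item[(f)] $\pi_n\ge\frac12\|\cdot\|_1$ on the linear span $Z_n$ of $\bigcup_{k\le n}(Q_k\cup\{x_k\})$.
\end{itemize}

Suppose that the stages before $n$ are complete, and fix an enumeration of $\mathcal U$. For $c\in K$ and $s\in S_0$, let $v_c(s)$ be the first $V$ such that $s\in E_n(c,V)$ and $V\subset u_{n-1}(c)(s)$. If there is none, or if $n=1$, let it be the first $V$ such that $s\in E_n(c,V)$. Then $v_c$ is measurable and $R(c,v_c)=\emptyset$. By Aumann's theorem, choose a measurable $w_c$ with $w_c(s)\in v_c(s)\cap N(s,c)$ a.e. Put
\[
R'_c(x)=\{s\in S_0:v_c(s)\not\subset u_{n-1}(x)(s)\},
\]
with $R'_c(x)=\emptyset$ if $n=1$. By (a) at stage $n-1$, $R'_c$ is upper semicontinuous in measure. For $n\ge2$, \eqref{refine} shows that $R'_c(c)\subset R(c,u_{n-1}(c))$ up to a null set, so $m(R'_c(c))<2^{1-n}$ by (b). Hence $c$ has an open neighbourhood $O_c$ on which
\[
m(R(x,v_c))<2^{-n-1},\qquad m(R'_c(x))<2^{1-n},\qquad\pi_{n-1}(x-c)<1/n.
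\]

Choose $Q_n=\{c_1,\dots,c_q\}$ so that the $O_{c_i}$ cover $K$, and a continuous partition of unity $(\lambda_i)$ with compact supports $K_i\subset O_{c_i}$. Apply Lemma \ref{split} to the $2q$ maps $R(\cdot,v_{c_i})$ and $R'_{c_i}$ on $K_i$, with $q\delta<2^{-n-1}$, to obtain $\theta$. Let
\[
I_i(x)=\Bigl[\sum_{l<i}\lambda_l(x),\ \sum_{l\le i}\lambda_l(x)\Bigr),
\]
and define
\[
u_n(x)(s)=v_{c_i}(s),\qquad g_n(x)(s)=w_{c_i}(s)\qquad\text{when }\theta(s)\in I_i(x).
\]
Property (a) holds because the endpoints of $I_i(x)$ are continuous, $\theta$ is uniformly distributed, and $\|w_{c_i}\|\le b$. If $I_i(x)\ne\emptyset$, then $x\in K_i$, and this gives (d). Summing the estimates of Lemma \ref{split} over these $i$ bounds the measures in (b) and (c) by $2^{-n-1}+q\delta$ and $2^{1-n}+q\delta$ respectively. So (b) and (c) hold.

We turn to (e). The set $Y_j=\cco\bigcup_{x\in K}N(s_j,x)$ is contained in $X(s_j)$, and in $X(s)$ for a.e. $s\in S_j$. Let $r_j:H\to Y_j$ be the nearest point projection. Let $L$ consist of the profiles whose restriction to $S_0$ lies in $\cco g_n(K)$ and whose value on each atom $S_j$ lies in $Y_j$. By (a), $g_n(K)$ is norm compact. So $L$ is a nonempty closed convex separable subset of $K$. Take a reply map $F_j$ on $L$ for each $s_j$, and consider
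\[
(x,(y_j)_j)\longmapsto\Bigl\{g_n(x)1_{S_0}+\sum_{j\ge1}r_j(y_j)1_{S_j}\Bigr\}\times\prod_{j\ge1}F_j(y_j,x).
\]
The series converges in $L_1$ uniformly in $(y_j)_j$, by A.1). Hence this is a Kakutani map of $L\times\prod_jX(s_j)$ into itself, and it has a fixed point $(x_n,(y_j)_j)$. By \eqref{fix}, $y_j\in N(s_j,x_n)\subset Y_j$. Thus $r_j(y_j)=y_j$, and (e) holds.

Finally, $Z_n$ is finite-dimensional. So we obtain (f) by taking for $\pi_n$ the maximum of $\pi_{n-1}$ and the moduli of finitely many suitable functionals of norm at most one.

\medskip\noindent\emph{Step 4. The limit and its continua.}
Let $x^*$ be the weak limit of a subsequence of $(x_n)$. The value of a profile on an atom is a weakly continuous function of the profile, and $N(s_j,\cdot)$ has a closed graph. So (e) gives $x^*(s)\in N(s,x^*)$ for a.e. $s\notin S_0$.

The profile $x^*$ belongs to the closed subspace $Z=\overline{\bigcup_nZ_n}$. By (f) and the bound $\pi_n\le\|\cdot\|_1$, we have $\sup_n\pi_n\ge\frac12\|\cdot\|_1$ on $Z$.

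Write $U_n(s)=u_n(x^*)(s)$. By (c) and the Borel--Cantelli lemma, for a.e. $s\in S_0$ the sets $U_n(s)$ decrease from some index $n_0(s)$ on. Fix such an $s$ for which (d) also holds at $x^*$ for all $n$, and let $c^n\in Q_n$ be the points given by (d). Every weak cluster point $c$ of $(c^n)$ lies in $Z$ and satisfies $\pi_k(x^*-c)=0$ for all $k$. Hence $c=x^*$, and so $c^n\to x^*$. Upper semicontinuity of $N(s,\cdot)$ now gives
\[
\sup\bigl\{\dist(h,N(s,x^*)):h\in\overline{U_n(s)}\bigr\}\longrightarrow0 .
\]
Consequently, whenever $h_k\in\overline{U_{n_k}(s)}$ and $n_k\to\infty$, the sequence $(h_k)$ has a cluster point in the compact set $N(s,x^*)$. It follows that
\[
C(s)=\bigcap_{n\ge n_0(s)}\overline{U_n(s)}
\]
is a nonempty compact subset of $N(s,x^*)$, and that
\begin{equation}\label{shrink}
\text{every neighbourhood of $C(s)$ in $H$ contains $\overline{U_n(s)}$ for large $n$.}
\end{equation}
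If two disjoint open sets separated $C(s)$, then by \eqref{shrink} they would separate some connected set $\overline{U_n(s)}$. So $C(s)$ is connected.

\medskip\noindent\emph{Step 5. The limit lies in $\cco C(s)$.}
For $x\in K$, put
\[
\Delta_k(x)=\int_{S_0}\dist\bigl(x(s),\co U_k(s)\bigr)\,dm(s).
\]
The integrand is at most $2b$, because $U_k(s)$ meets $X(s)$. The function $\Delta_k$ is convex and norm continuous, hence weakly lower semicontinuous. For $n>k$, properties (e), (d) and (c) give
\[
x_n(s)\in u_n(x_n)(s)\subset\dots\subset u_k(x_n)(s)
\]
outside a subset of $S_0$ of measure at most $2^{2-k}$. By (a), $m\{u_k(x_n)\ne U_k\}\to0$ along the chosen subsequence. Therefore
\[
\Delta_k(x^*)\le\sup\Bigl\{\int_E2b\,dm:\ m(E)\le2^{3-k}\Bigr\}\longrightarrow0 .
\]
By Fatou's lemma, $\liminf_k\dist(x^*(s),\co U_k(s))=0$ a.e. on $S_0$. Together with \eqref{shrink}, this puts $x^*(s)$ in the closure of $\co C(s)$ in $H$. That closure is $\cco C(s)$, because the topology of $H$ is the weak topology on the compact set $X(s)$. The continuum $C(s)$ lies in one component of $N(s,x^*)$, and the proof is complete.
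\end{proof}

We first recover the main theorem of \cite{P}. As in the lifting theorem used there, upper semicontinuity refers to the weak topology of $K$. The measure spaces need not be separable, and no measurability is required of the map from agents to their strategy sets.

\begin{corollary}\label{cor:P}
Assume A.1). Let $A(s,x)$ and $P(s,x)$ be independent of $y$, with measurable graphs, and upper semicontinuous in $x$ with nonempty closed convex values. Put $\Phi=A\cap P$. Suppose that $x(s)\notin\Phi(s,x)$ a.e. for each $x\in K$, and that each set $O^s=\{x:\Phi(s,x)\ne\emptyset\}$ is open. Then A.2)--A.4) hold, and $G$ has a Bayesian fuzzy equilibrium.
\end{corollary}

\begin{proof}
As in \cite{P}, let $\Gamma(s,x)=\Phi(s,x)$ for $x\in O^s$ and $\Gamma(s,x)=A(s,x)$ otherwise. Then $\Gamma(s,\cdot)$ is a Kakutani map. It is a secure deviation on the open set $\{(y,x):y\notin\Gamma(s,x)\}$. If $y\in\Gamma(s,x)$, then $D(s,y,x)$ is empty or contains $y$. Hence $N=\Gamma$, and A.4) holds. A.2) follows from the projection theorem and Lemma \ref{meas}(a). Finally, if $x(s)\in\Gamma(s,x)\setminus\Phi(s,x)$, then $x(s)\in M(s,x)$, which gives A.3).
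\end{proof}

\begin{remark}\label{rem:P}
The measurability hypotheses on $A$ and $P$ in \cite{P} do not mention $\mathcal F_t$, but some link with the information is necessary. Take one uninformed agent, two equally likely states $\omega\in\{0,1\}$, $X=[0,2]$, $A=\{\omega\}$ and $P=\{2\}$. All the printed hypotheses hold, and no strategy is feasible. In the separable setting of \cite{P}, Lemma \ref{meas}(b) with $Z=K\times Y$ shows that Corollary \ref{cor:P} adds only the requirement that the graphs of agent $t$ be in $\mathcal F_t\otimes\beta(K)\otimes\beta(Y)$.

Note also that in Corollary \ref{cor:P} the set $O^s$ is closed, as the projection of a compact graph. Since $K$ is connected, $O^s$ is $\emptyset$ or $K$. Since an equilibrium exists, $O^s=\emptyset$ a.e. So under those hypotheses the preferences never restrict the choice. This is not the case in the next two results.
\end{remark}

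\begin{corollary}\label{cor:disc}
Assume A.1). Suppose that, for each $s$, $A(s,\cdot,\cdot)$ is a Kakutani map on $X(s)\times K$, that $y\notin\co P(s,y,x)$, and that every $(y,x)$ where $A\cap P\ne\emptyset$ has a neighbourhood on which $\co(A\cap P)$ contains a Kakutani map. Then $N=M$. Hence $G$ has a Bayesian fuzzy equilibrium if $M$ satisfies A.2) and A.4).
\end{corollary}

\begin{proof}
We have $y\notin D(s,y,x)$ and $\co(A\cap P)\subset D$ everywhere. On the open set where $y\notin A(s,y,x)$, the map $A$ is a secure deviation. Where $A\cap P\ne\emptyset$, the given local map is one. Thus $N\subset M$.
\end{proof}

We call $G$ a \emph{Shafer--Sonnenschein economy} if it satisfies the following measurable version of the hypotheses of \cite{SS}.\medskip

{\itshape
B.1) A.1) holds, and $X$ has a measurable graph.

B.2) $A$ has a measurable graph, and each $A(s,\cdot,\cdot)$ is a lower semicontinuous Kakutani map on $X(s)\times K$.

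B.3) $P$ has a measurable graph, each $P(s,\cdot,\cdot)$ has an open graph in $X(s)\times K\times X(s)$, and $y\notin\co P(s,y,x)$.
}

\begin{corollary}\label{cor:SS}
A Shafer--Sonnenschein economy has a Bayesian fuzzy equilibrium if, for each $x\in K$ and a.e. $s\in S_0$, the components of $M(s,x)$ are convex. In particular, it has one if $X(s)$ is a segment for a.e. $s\in S_0$.
\end{corollary}

\begin{proof}
Let $z\in A(s,y,x)\cap P(s,y,x)$. For a small closed ball $B$ centred at $z$, the correspondence $A\cap B$ is, near $(y,x)$, a Kakutani map contained in $A\cap P$. So Corollary \ref{cor:disc} applies, and it remains to check A.2) for $M$. Part (b) follows from Lemma \ref{meas}(a), applied to $X$, $A$ and $P$.

For part (a), fix $x$ and put $\Gamma_B(s)=\{y\in X(s):A(s,y,x)\cap B\ne\emptyset\}$. If $B\subset H$ is closed, then $\Gamma_B$ has closed values, and it has a measurable graph by Theorem \ref{A-meas}(a),(c). Taking countable unions, we see that $\Gamma_B$ has a measurable graph for open $B$ too. Now $A(s,y,x)\cap P(s,y,x)\ne\emptyset$ if and only if there are rational open balls $O,B$ such that $y\in O\cap\Gamma_B(s)$ and
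\[
B\cap X(s)\subset P(s,y',x)\quad\text{for all }y'\in O\cap X(s).
\]
By the projection theorem, the displayed condition on $s$ defines a set in $\Sigma$. The set $\{(s,y):y\in A(s,y,x)\}$ is measurable as well. Hence so is the graph of $M(\cdot,x)$.
\end{proof}

For example, let $S=[0,1]$ with Lebesgue measure, $X=A=[-1,1]$ and
\[
P(s,y,x)=\Bigl\{z\in[-1,1]:(z-y)\,f\Bigl(s,y,\int_0^1k(s,s')x(s')\,ds'\Bigr)>0\Bigr\}.
\]
An equilibrium exists for every continuous $f$ and every bounded measurable kernel $k$. Here the optimal sets may combine intervals and isolated points, and the kernel may reveal the whole profile.

\subsection{SHARPNESS OF THE CONDITION ON COMPONENTS}

The next construction uses rapid oscillation, as do the known examples of large games without pure equilibria (see \cite{KRS}). What is particular to it is that the preferred sets are convex and that the optimal sets are connected and prescribed.

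\begin{theorem}\label{sharp}
Let $C\subset\R^d$ be a nonconvex continuum. There is a Shafer--Sonnenschein economy without equilibrium in which $T$ is the Lebesgue unit interval, $\Omega$ is a point, $X=A$ is a fixed closed ball, $P$ is convex valued, and every $M(t,x)$ is a singleton or equals $C$.
\end{theorem}

\begin{proof}
We use the Euclidean norm. After a translation, $0\in\co C\setminus C$. Write $0=\sum_{i=0}^{q-1}\alpha_ic_i$ with $c_i\in C$, $\alpha_i>0$ and $\sum\alpha_i=1$, and extend $(c_k)$ with period $q$. The sets $C_k=\{y:\dist(y,C)<1/(k+1)\}$, $k\ge0$, are open and connected. Let $X$ be a closed ball of centre $0$ and radius $R$ whose interior contains $\overline{C_0}$. The function
\[
\rho(x)=\max_{0\le t\le1}\Bigl|\int_0^tx(t')\,dt'\Bigr|\in[0,R]
\]
is weakly continuous on $K$, because the primitives are uniformly Lipschitz. It vanishes only at $x=0$.

\emph{A family of homeomorphisms.} By Theorem \ref{A-iso}, there is an isotopy $(f^k_\lambda)_{0\le\lambda\le1}$ of $\R^d$, equal to the identity outside $C_k$, with $f^k_0=\mathrm{Id}$ and $f^k_1(c_{k+1})=c_k$. Define $h_0=\mathrm{Id}$ and $h_{k+\lambda}=h_k\circ f^k_\lambda$. Each $h_\sigma$, $\sigma\ge0$, is a homeomorphism of $X$ that fixes $\partial X$ pointwise, and $h_k(c_k)=c_0$. The continuous path $\gamma(\sigma)=h_\sigma^{-1}(c_0)$ lies in $C_0$ and satisfies $\gamma(k)=c_k$. If $y\notin C_k$ and $\sigma\ge k$, then $h_\sigma(y)=h_k(y)\ne c_0$. So, as $\sigma\to\infty$, $h_\sigma$ converges locally uniformly on $X\setminus C$ to a continuous map $h_\infty$ that omits the value $c_0$.

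\emph{An oscillating parameter.} Let $\kappa$ be the $1$-periodic function that takes the values $0,\dots,q-1$ on consecutive intervals of lengths $\alpha_0,\dots,\alpha_{q-1}$. For $0<r\le R$, put $\varepsilon=r/((6q+8)R)$ and
\[
\sigma_0(t,r)=\kappa(t/\varepsilon)+q\lfloor t+1/r\rfloor,\qquad
\sigma(t,r)=\varepsilon^{-2}\int_t^{t+\varepsilon^2}\sigma_0(t',r)\,dt' .
\]
By dominated convergence, $\sigma$ is continuous on $[0,1]\times(0,R]$. It tends to $\infty$ uniformly in $t$ as $r\to0$. The step function $\sigma_0(\cdot,r)$ has at most $(3q+3)/\varepsilon$ jumps in $[0,2]$. So on $[0,1]$ it agrees with $\sigma(\cdot,r)$ outside a set of measure at most $(3q+3)\varepsilon$. Moreover, $\gamma(\sigma_0(t,r))=c_{\kappa(t/\varepsilon)}$ has period $\varepsilon$ and mean zero. Therefore
\begin{equation}\label{small}
\rho\bigl(\gamma(\sigma(\cdot,r))\bigr)\le R\varepsilon+2R(3q+3)\varepsilon<r .
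\end{equation}

\emph{The preferences.} On $[0,1]\times X\times[0,R]$, define
\[
\xi(t,y,r)=\begin{cases}
(r+\dist(y,C))\,(c_0-h_{\sigma(t,r)}(y))&\text{if }r>0,\\
\dist(y,C)\,(c_0-h_\infty(y))&\text{if }r=0,\ y\notin C,\\
0&\text{if }r=0,\ y\in C.
\end{cases}
\]
This field is continuous. At points with $r=0$ and $y\notin C$, this follows from the locally uniform convergence above. At points with $r=0$ and $y\in C$, it follows from the bound $|\xi|\le2R(r+\dist(y,C))$. Put
\[
P(t,y,x)=\{z\in X:\langle\xi(t,y,\rho(x)),z-y\rangle>0\},
\]
and take indicator functions as the fuzzy mappings. Then $P$ is convex valued and B.1)--B.3) hold.

At an interior point of $X$, $P$ is empty exactly when $\xi=0$. At a boundary point $y$, $\xi$ is a positive multiple of $c_0-y$, so $c_0\in P(t,y,x)$. Hence
\[
M(t,0)=C,\qquad M(t,x)=\{\gamma(\sigma(t,\rho(x)))\}\quad\text{for }x\ne0.
\]
The profile $0$ is not an equilibrium, since $0\notin C$. An equilibrium $x\ne0$ would satisfy $\rho(x)<\rho(x)$, by \eqref{small}.
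\end{proof}

Corollary \ref{cor:SS} and Theorem \ref{sharp} together give a characterization.

\begin{corollary}
Let $d\ge1$, and let $\mathcal C$ be a family of continua in $\R^d$ that contains the singletons. The following are equivalent.

(i) Every Shafer--Sonnenschein economy with $Y=\R^d$ whose optimal sets have all their components in $\mathcal C$ has a Bayesian fuzzy equilibrium.

(ii) Every member of $\mathcal C$ is convex.

In particular, all Shafer--Sonnenschein economies with $Y=\R^d$ have an equilibrium if and only if $d=1$.
\end{corollary}

\section{RANDOM QUASI-VARIATIONAL INEQUALITIES}

In the problems below, unlike those of \cite[Section 4]{P}, the value $x^*(s)$ of the unknown is an argument of the data in its own right, besides the profile $x^*$. As before, $X$ and $A$ are cuts of fuzzy mappings.

\begin{theorem}\label{qvi}
Assume B.1) and B.2). Let $\psi:S\times Y\times K\times Y\to[-\infty,+\infty]$ be product measurable, and suppose that:

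(a) each $\psi(s,\cdot,\cdot,\cdot)$ is lower semicontinuous on $X(s)\times K\times X(s)$;

(b) for $y\in X(s)$, $\psi(s,y,x,\cdot)$ is quasi-concave on $X(s)$ and $\psi(s,y,x,y)\le0$;

(c) for each $x\in K$ and a.e. $s\in S_0$, the set of $y$ with $y\in A(s,y,x)$ and $\sup_{z\in A(s,y,x)}\psi(s,y,x,z)\le0$ has convex components.

\noindent Then there is $x^*\in K$ such that, almost everywhere,
\[
x^*(s)\in A(s,x^*(s),x^*)\quad\text{and}\quad\sup_{z\in A(s,x^*(s),x^*)}\psi(s,x^*(s),x^*,z)\le0 .
\]
\end{theorem}

\begin{proof}
For $y\in X(s)$, put $P(s,y,x)=\{z\in X(s):\psi(s,y,x,z)>0\}$. Then B.3) holds, and the set in (c) is $M(s,x)$. Apply Corollary \ref{cor:SS}.
\end{proof}

For scalar unknowns we obtain a generalized quasi-variational inequality with no monotonicity assumption.

\begin{corollary}
Let $Y=\R$, and assume B.1) and B.2). Let a fuzzy mapping have as cuts the nonempty compact intervals $J(s,y,x)$, with product measurable endpoints, and let each $J(s,\cdot,\cdot)$ be upper semicontinuous. Then there are $x^*\in K$ and a measurable $u:S\to\R$ such that, almost everywhere, $x^*(s)\in A(s,x^*(s),x^*)$, $u(s)\in J(s,x^*(s),x^*)$ and
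\[
u(s)\,(x^*(s)-z)\le0\qquad\text{for all }z\in A(s,x^*(s),x^*).
\]
\end{corollary}

\begin{proof}
The function $\psi(s,y,x,z)=\min\{u(y-z):u\in J(s,y,x)\}$ is measurable, lower semicontinuous in $(y,x,z)$, concave in $z$, and zero at $z=y$. Condition (c) is automatic on the line. Take $x^*$ from Theorem \ref{qvi}, and let $u(s)$ be the point of $J(s,x^*(s),x^*)$ nearest to $0$. Either $u(s)=0$, or all points of this interval have the sign of $u(s)$. In both cases the inequality follows.
\end{proof}

We end with a random fixed point theorem. Its condition on components is automatic when $A$ does not depend on $y$, which is the case considered in \cite{P}, and also when $Y=\R$.

\begin{theorem}
Assume A.1). Let $A$ have a measurable graph, and let each $A(s,\cdot,\cdot)$ be a Kakutani map on $X(s)\times K$. Suppose that, for each $x\in K$ and a.e. $s\in S_0$, the set $\{y:y\in A(s,y,x)\}$ has convex components. Then there is $x^*\in K$ with $x^*(s)\in A(s,x^*(s),x^*)$ almost everywhere.
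\end{theorem}

\begin{proof}
Take $P=\emptyset$. Then $M(s,x)=\{y:y\in A(s,y,x)\}$ has a measurable graph, and Corollary \ref{cor:disc} applies.
\end{proof}

\section{APPENDIX}

We state here the classical results on which the proofs rely.

\begin{theorem}[see \cite{CV}]\label{A-meas}
Let $(S,\Sigma,m)$ be a complete finite measure space and $Z$ a Polish space.

(a) (Projection theorem.) The projection on $S$ of a set in $\Sigma\otimes\beta(Z)$ is in $\Sigma$.

(b) (Aumann.) A correspondence $S\to2^Z$ with nonempty values and a measurable graph has a measurable selection.

(c) A closed valued $\Gamma:S\to2^Z$ has a measurable graph if $\{s:\Gamma(s)\cap V\ne\emptyset\}\in\Sigma$ for every open $V$.
\end{theorem}

\begin{theorem}[see \cite{DRS,FH}]\label{A-weak}
(a) (Diestel.) On a finite measure space, the integrable selections of a measurable, integrably bounded correspondence with convex weakly compact values in a separable Banach space form a weakly compact subset of $L_1$.

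(b) (Eberlein--\v Smulian.) A subset of a Banach space is weakly compact if and only if it is weakly sequentially compact. In such a set, every point in the weak closure of a subset is the weak limit of a sequence from that subset.

(c) A norm separable weakly compact set is weakly metrizable.
\end{theorem}

\begin{theorem}[Kakutani--Fan--Glicksberg, see \cite{Gl}]
A Kakutani map of a nonempty compact convex subset of a Hausdorff locally convex space into itself has a fixed point.
\end{theorem}

\begin{theorem}[\cite{CL,Ma}]\label{A-deg}
Let $U$ be a bounded open subset of a Banach space $H$. To each Kakutani map $F:\overline U\to2^H$ with relatively compact range and no fixed point on $\partial U$, one can assign an integer $\deg(\mathrm{Id}-F,U)$ with the following properties.

(a) It equals $1$ if $F$ is a constant point of $U$, and $0$ if $F$ has no fixed point.

(b) If disjoint open sets $U_1,\dots,U_q\subset U$ contain all the fixed points, it is the sum of the degrees on the $U_i$.

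(c) It is constant along Kakutani homotopies $\overline U\times[0,1]\to2^H$ with relatively compact range and no fixed point on $\partial U$.
\end{theorem}

\begin{theorem}[Homogeneity lemma, see {\cite[\S4]{Mi}} and its proof]\label{A-iso}
For any two points of a connected open set $O\subset\R^d$, there is a smooth isotopy of $\R^d$ that starts at the identity, is the identity outside a compact subset of $O$, and carries the first point to the second.
\end{theorem}

\end{document}
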